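# Optimal Diffusion Parameters for Consensus on Arbitrary Finite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuum limit, a consensus algorithm becomes a diffusion system on a metric graph. Jafarizadeh obtained the fastest diffusion parameter of given total budget for the symmetric star, and a suboptimal one for other topologies. We treat every finite connected network with constant mass density on each edge. An optimal parameter exists, and on each edge that carries mass it is a parabola, two parabolic arcs meeting at a zero, or a profile parametrized by a Jacobi elliptic function. All three forms occur, and the last two occur only on cycles. The optimal parameters form a convex set whose dimension is at most the cycle rank. Global optimality is equivalent to finitely many matching conditions together with an eigenvalue count for one finite matrix. For a massless core with one tail at each vertex, the optimal rate is exactly an eigenvalue of a matrix pencil, and the optimal parameter is explicit. Explicit solutions are also given for trees, and for vertex- and edge-transitive cores with equal edges and equal tails. The optimal rates of the discrete algorithm with lumped masses converge to the continuum optimum at second order.

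**Index Terms:** Distributed consensus, diffusion system, convergence rate, metric graph, elliptic functions.

## I. Introduction

The speed of a distributed consensus algorithm depends on the weights assigned to the edges of the network. Along a long chain of agents the algorithm behaves like a heat equation, and the weights become a diffusion parameter. This viewpoint was developed in [2], and consensus of boundary-coupled heat equations with a constant parameter was studied in [3].

Jafarizadeh [1] let the parameter vary in space. His network is a lattice core with a tail of unit length at each vertex. Guided by the discrete solutions in [4], he equipped the tails with

$$\Theta(\xi)=\tfrac32\hat\Theta(1-\xi^2),\tag{1}$$

where $\hat\Theta$ is the prescribed average. On the symmetric star this choice is optimal and gives the rate $3\hat\Theta$. For other cores, [1] computes the rate of (1) and notes that the design is suboptimal.

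Several related problems have been solved. Fiedler [5] found the optimal weights of a discrete tree, and [6] gives those of a square lattice. For finite graphs, Sun, Boyd, Xiao and Diaconis [7] and Göring, Helmberg and Wappler [8], [9] showed that the problem is dual to a maximum variance embedding, which can be viewed as a spinning net. Nayatani [10] studies this pair of problems on manifolds. On an interval the optimal parameter is the Stein kernel of the mass distribution (see [11]), and matrix-valued parameters on $\mathbb R^n$ and on tori are treated in [12], [13]. On metric graphs, eigenvalues have been optimized over the edge lengths [14] and over the mass [15], and [16] considers a minimum-mass design problem on a complete bipartite graph. To our knowledge, the optimal diffusion parameter of a general metric graph has not been determined.

In this paper we remove the restriction on the topology. For every finite connected network with edgewise constant density, we classify the optimal parameters (Theorem 1) and give a finite necessary and sufficient condition for global optimality (Theorem 2). For the networks of [1] we find the exact optimum for every core (Theorem 3). In particular, (1) is strictly suboptimal for every connected core with at least two vertices. Theorem 4 justifies the passage to the continuum limit.

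The variance duality and the spinning net picture are taken from [7]–[9]. The integration of a single rotating string by elliptic functions is classical, see [17]. The contribution here is the resulting classification on networks, the uniqueness statement, the optimality test and the exact solutions.

Section II describes the model, and Section III states the general results. Sections IV and V treat cores with tails and special topologies. Section VI concerns the discrete algorithm, and Section VII concludes. The proofs are in the appendices.

## II. Diffusion System on a Network

A *network* $\Gamma$ is a finite connected graph $(\mathcal V,\mathcal E)$, possibly with loops and parallel edges. Each edge $e$ is an interval $[0,\ell_e]$ with a constant density $\rho_e\ge0$. We call $e$ a *bar* if $\rho_e>0$ and a *link* if $\rho_e=0$. At least one edge is a bar.

We write $dm=\rho\,d\xi$ and denote the path distance by $\operatorname{dist}$. The diameter is $\Delta$, and the cycle rank is $\beta=|\mathcal E|-|\mathcal V|+1$. For a scalar or vector function with $m$-average $\bar f$, put $\operatorname{Var}(f)=\int|f-\bar f|^2dm$.

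A *design* is an integrable function $\Theta\ge0$ that is constant on each link. Designs that agree almost everywhere are identified. The *budget* of a design is $D=\int_\Gamma\Theta\,d\xi$. The diffusion system is

$$\rho\,\partial_tQ=\partial_\xi(\Theta\,\partial_\xi Q),$$

with continuity and flux balance at the vertices. Its convergence rate is

$$\mu(\Theta)=\inf\left\{\frac{\int_\Gamma\Theta f'^2d\xi}{\operatorname{Var}(f)}:\ f\text{ Lipschitz on }\Gamma,\ \operatorname{Var}(f)>0\right\}.\tag{2}$$

For degenerate $\Theta$, the evolution is defined by the lower semicontinuous envelope of the energy in $L^2(m)$, which has the same spectral gap. A design is *optimal* if it maximizes (2) among the designs with its budget. The optimal rate is denoted by $\mu^*$.

A link acts as a coupling of conductance $w_e=\Theta_e/\ell_e$ between its endpoints, at the cost $\ell_e^2w_e$. In the networks of [1], the core edges are links and the tails are bars.

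A map $u$ from $\Gamma$ to a separable Hilbert space is *short* if it is 1-Lipschitz. Put

$$S=\sup\{\operatorname{Var}(u):u\text{ short}\}\in(0,\infty).$$

Applying (2) to each coordinate of a short map and summing gives

$$\mu(\Theta)\operatorname{Var}(u)\le\int\Theta|u'|^2d\xi\le D,\qquad\text{so}\qquad\mu(\Theta)\le D/S.\tag{3}$$

A *balanced configuration* $(\mu,u,T)$ consists of a number $\mu>0$, a short map $u$ and a vector function $T$. The function $T$ is $C^1$ on each closed edge, vanishes identically on no bar, and satisfies

$$T'=-\mu\rho\,u,\qquad T=|T|\,u'\ \text{ a.e.},\qquad\sum T^{\rm out}=0\ \text{ at each vertex}.\tag{4}$$

Here $T^{\rm out}$ is $T(0)$ at the initial end of an edge and $-T(\ell_e)$ at its terminal end.

## III. Optimal Diffusion Parameter on an Arbitrary Network

**Theorem 1.** *Let $\Gamma$ be a network and $D>0$.*

*(i) An optimal design exists, and $\mu^*=D/S$. Every optimal design equals $|T|$ for a balanced configuration $(\mu^*,u,T)$ in $\mathbb R^{2|\mathcal E|}$.*

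*(ii) Let $e$ be a bar and $\kappa=\mu^*\rho_e$. On $e$, an optimal design has one of three forms.*

- *Parabolic, and positive in the interior of $e$:*
$$\Theta=\tfrac\kappa2\big(R^2-(\xi-\xi_0)^2\big).\tag{P}$$
- *Folded, with $\xi_0$ as its only interior zero:*
$$\Theta=\tfrac\kappa2|\xi-\xi_0|\,\big(2R-|\xi-\xi_0|\big).\tag{F}$$
- *Elliptic, with $a\ge b>0$:*
$$\Theta=a-(a-b)\operatorname{sn}^2(s,k),\qquad\xi-\xi_0=\frac1\omega\int_0^s\Theta\,ds,\tag{E}$$
*where $c=ab/(a+b)$, $k^2=(a-b)/(a+c)$ and $\omega^2=\kappa(a+c)/2$.*

*(iii) Every bar that is a bridge is parabolic. At most $\beta$ bars are folded.*

*(iv) All optimal designs have the same form on a given bar. They coincide on bridges and on folded and elliptic bars, and they differ by a constant on each remaining edge. They form a convex set of dimension at most $\beta$.*

The proof is given in Appendix A.

**Remark 1.** All three forms are needed. Parabolas occur on trees, and Proposition 2 gives nonconstant elliptic profiles. For two identical loops at a vertex $v$, the map $u=\pm\operatorname{dist}(\cdot,v)$, with opposite signs on the two loops, attains the upper bound $S\le\int\operatorname{dist}(\cdot,v)^2dm$. It has a corner on each loop, so both loops are folded by Step 4 of Appendix A. The dimension bound is attained by two bars joined by $\beta+1$ parallel links of equal length, since only the sum of their conductances matters.

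**Remark 2.** In [1] the modes solve Legendre's equation. On an elliptic bar, the mode equation $(\Theta f')'+\lambda\rho f=0$ becomes Lamé's equation

$$\frac{d^2f}{ds^2}+\nu(\nu+1)\Big(\frac a{a+c}-k^2\operatorname{sn}^2(s,k)\Big)f=0,\qquad\nu(\nu+1)=\frac{2\lambda}{\mu^*}.$$

In both settings the slowest modes have degree $\nu=1$.

### A Finite Test for Global Optimality

Lemma 1 in Appendix A integrates (4) on each bar. A balanced configuration is therefore described by finitely many constants, subject to matching conditions at the vertices and across the links. It remains to decide whether its $\mu$ is the lowest nonzero eigenvalue.

Let $(\mu,u,T)$ be balanced and $\Theta=|T|$. Near each point $\xi_0$ of a bar, the equation $(\Theta r')'+\mu\rho r=0$ has an explicit positive solution:

- If $u(\xi_0)\ne0$, take $r=\langle u,u(\xi_0)\rangle$.
- If $u(\xi_0)=0$, then $\Theta$ is given by (P) near $\xi_0$, with $\kappa=\mu\rho_e$, by Lemma 1. Take $r=1-z\operatorname{artanh}z$ with $z=(\xi-\xi_0)/R$.

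After inserting finitely many vertices, each closed bar carries one such solution $r_e>0$. On links take $r_e=1$. Put

$$p_e=\frac{\Theta r_e'}{r_e},\qquad\gamma_e=\Big(\int_e\frac{d\xi}{\Theta r_e^2}\Big)^{-1},$$

with $\gamma_e=0$ if the integral diverges. Writing $e^-$ and $e^+$ for the initial and terminal vertices of $e$, define a symmetric matrix $K$ by

$$x^TKx=\sum_e\left[\gamma_e\Big(\frac{x_{e^+}}{r_e(\ell_e)}-\frac{x_{e^-}}{r_e(0)}\Big)^2+p_e(\ell_e)x_{e^+}^2-p_e(0)x_{e^-}^2\right].\tag{5}$$

**Theorem 2.** *A design of positive budget is optimal if and only if it equals $|T|$ for some balanced configuration $(\mu,u,T)$ whose matrix $K$ has exactly one negative eigenvalue, counted with multiplicity. For such a configuration, $\mu=\mu^*$.*

The proof is given in Appendix B.

## IV. Lattice Core with Path Tails

We now consider the networks of [1]. The core has $N\ge2$ vertices, joined by links whose weighted Laplacian $L_w$ satisfies $\lambda_2(L_w)>0$. Vertex $\alpha$ carries a tail $[0,1]$, attached at $\xi=0$, with density $\rho_\alpha>0$ and its own budget $D_\alpha>0$. Tails of other lengths reduce to this case by rescaling $\xi$. With $P=\operatorname{diag}(\rho_\alpha)$, put

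$$A=\begin{pmatrix}L_w&0\\0&\operatorname{diag}(D_\alpha)\end{pmatrix},\qquad B=\begin{pmatrix}P&P/2\\P/2&P/3\end{pmatrix}.$$

**Theorem 3.** *For given $L_w$ and $D_\alpha$, the largest rate over all tail profiles is the second smallest root $\bar\mu$ of $\det(A-\mu B)=0$. It is attained by*

$$\Theta_\alpha(\xi)=\frac{\bar\mu\rho_\alpha}2\,\xi(1-\xi)+2\Big(D_\alpha-\frac{\bar\mu\rho_\alpha}{12}\Big)(1-\xi).\tag{6}$$

*Suppose that $\rho_\alpha=1$ and $D_\alpha=\hat\Theta$ for all $\alpha$, and let $\lambda=\lambda_2(L_w)$. Then*

$$\bar\mu=2\lambda+6\hat\Theta-2\sqrt{\lambda^2+3\lambda\hat\Theta+9\hat\Theta^2}.\tag{7}$$

*The only profile that attains (7) when used on all tails is*

$$\Theta(\xi)=\bar\mu\,(1-\xi)\Big(r+\frac{1+\xi}2\Big),\qquad r=\frac{2\hat\Theta}{\bar\mu}-\frac23>0.\tag{8}$$

*In particular, (1) gives a strictly smaller rate.*

The proof is given in Appendix C. As $\lambda\to\infty$, (7) tends to $3\hat\Theta$ and (8) tends to (1).

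**Remark 3.** Let $v=(\mathbf 1,0)^T$. The condition $\bar\mu\ge\mu$ is the matrix inequality

$$A\succeq\mu\Big(B-\frac{Bvv^TB}{v^TBv}\Big),$$

which is linear in $(w,D_\alpha,\mu)$. Under any linear constraints on the conductances and tail budgets, the joint optimization of core and tails is therefore exactly a semidefinite program of order $2N$.

Table I compares (7) with the values in [1, Table I] for $\hat\Theta=1$ and core budget $4$. Both columns use the same conductances, which are $w=\frac32\hat\Theta\mathcal W$ in the notation of [1].

**Table I.** Convergence rates for cores with four vertices and equal tail budgets.

| Core | $\lambda$ | Rate in [1] | Optimal rate (7) |
|---|---|---|---|
| Path | 1.2 | 0.9026 | 0.9060 |
| Star | 2 | 1.2772 | 1.2822 |
| Cycle | 3 | 1.6022 | 1.6077 |
| Complete | 4 | 1.8295 | 1.8345 |

With equal tail budgets, (1) is thus close to optimal on these cores. Redistributing the budget can gain more. For the star core, let $\mu=(40-4\sqrt{58})/7\approx1.3624$. Give the central tail the budget $\mu/3$, and split the rest of the total $4$ equally. Then $A-\mu B$ is nonnegative on the vectors whose entry at the central vertex is zero, so the optimal rate is at least $\mu$.

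## V. Special Topologies

### A. Trees

The following is the continuous counterpart of Fiedler's theorem [5].

**Proposition 1.** *Let $\Gamma$ be a tree, and let $o\in\Gamma$ minimize $\int\operatorname{dist}(o,y)^2dm(y)$. Then $S$ equals this minimum, and the unique optimal design is*

$$\Theta(x)=\frac DS\int_{\Gamma_x}\operatorname{dist}(o,y)\,dm(y),\tag{9}$$

*where $\Gamma_x$ is the part of the tree that $x$ separates from $o$.*

The proof is given in Appendix D. For the symmetric star, (9) reduces to (1), with rate $3\hat\Theta$.

**Remark 4.** On the symmetric star, the optimum exceeds the rate of the constant parameter by the factor $12/\pi^2$. On trees the factor is unbounded. Attach $n$ tails to each end of a central bar, with all lengths and densities equal to one, and let $D=(2n+1)\hat\Theta$. Measuring distances from the midpoint gives $S\le(26n+1)/12$, so $\mu^*>12\hat\Theta/13$. The constant parameter has rate at most $2\hat\Theta/n$, as the test function that is affine on the central bar and equals $\pm\frac12$ on the tails shows.

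### B. Symmetric Cores

Let the core be a connected, simple, vertex- and edge-transitive graph with $N$ vertices and degree $d\ge2$. Examples are cycles, complete graphs and hypercubes. Write its second largest adjacency eigenvalue as $d\cos\theta$. This eigenvalue lies in $[-1,d)$, so $0<\theta<\pi$. All core edges have length $\ell$, and each core vertex carries a tail of length and density one. Core and tails share the budget $D$.

For $0<\varepsilon\le1$, let $(u_\varepsilon,T_\varepsilon)$ be the planar solution of

$$u'=T/|T|,\qquad T'=-u,\qquad u(0)=(\varepsilon,0),\quad T(0)=(0,1).\tag{10}$$

Let $s_\varepsilon>0$ be the point at which the polar angle of $u_\varepsilon$ reaches $\theta/2$. At that point put

$$r_\varepsilon=|u_\varepsilon|,\qquad\sigma_\varepsilon=\frac{\langle T_\varepsilon,u_\varepsilon\rangle}{r_\varepsilon},\qquad t_\varepsilon=\sqrt{r_\varepsilon^2+2d\max(\sigma_\varepsilon,0)}-r_\varepsilon.$$

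**Proposition 2.** *(a) Suppose that the core edges are links, and let $r=\ell/(2\sin\frac\theta2)$. Then*

$$\mu^*=\frac D{N(r^2+r+\frac13)}.$$

*An optimal design is $\mu^*(1-\xi)(r+\frac{1+\xi}2)$ on the tails and $\mu^*(r+\frac12)/(d\sin\frac\theta2)$ on the links.*

*(b) Suppose that the core edges are bars of density one. Then $\ell t_\varepsilon=2s_\varepsilon$ for some $\varepsilon\in(0,1)$, and the optimal design is unique. On the core edges it is the nonconstant elliptic profile*

$$\Theta(\xi)=\mu^*t_\varepsilon^{-2}\,|T_\varepsilon(t_\varepsilon\xi-s_\varepsilon)|.$$

*On the tails it is as in (a), with $r=r_\varepsilon/t_\varepsilon$. The rate $\mu^*$ is determined by $\int\Theta\,d\xi=D$.*

The proof is given in Appendix D.

## VI. Continuum Limit of the Optimal Consensus Weights

Cut each bar into $q\ge2$ equal pieces, and regard each link as one piece. Place an agent at each endpoint of a piece, and give it half the mass of every adjacent piece. This defines a measure $m_q$ and a variance $\operatorname{Var}_q$.

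A piece of length $h$ receives a weight $W\ge0$, subject to $\sum h^2W=D$. The rate of the resulting consensus algorithm is the infimum of $\sum W(\nabla f)^2/\operatorname{Var}_q(f)$, where $\nabla f$ is the increment over a piece. Let $\mu_q^*$ be its maximum over the weights.

**Theorem 4.** *For every network and every $D>0$,*

$$\Big|\frac1{\mu_q^*}-\frac1{\mu^*}\Big|\le\frac{9\Delta}{8Dq^2}\sum_e\rho_e\ell_e^2,$$

*and the order $q^{-2}$ cannot be improved in general. For any choice of optimal weights, the uniform distance from the step function $hW$ to the set of optimal designs tends to zero as $q\to\infty$.*

The proof is given in Appendix E.

## VII. Conclusion

The parabola found in [1] for the symmetric star is one of three shapes that an optimal diffusion parameter can take on a network with edgewise constant density. The other two shapes, and any failure of uniqueness, require cycles. For the networks of [1], the optimum is explicit for every core. For a general network with mass on its cycles, we do not obtain the constants of the profiles in closed form. Theorem 2 characterizes them, and Theorem 4 approximates the optimal rate with an explicit error.

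## Appendix A. Proof of Theorem 1

We use two elementary facts. First, for bounded $p\ge0$ on an interval,

$$\inf\Big\{\int pg'^2:\ g\text{ Lipschitz with increment }1\Big\}=\Big(\int\frac1p\Big)^{-1}.\tag{11}$$

The lower bound is the Cauchy–Schwarz inequality. It is approached as $\eta\downarrow0$ by the monotone functions with $g'$ proportional to $1/(p+\eta)$.

Second, call an edgewise constant vector function a *circulation* if its outgoing values sum to zero at each vertex. Summing over the vertices on one side of a bridge shows that a circulation vanishes on the bridge. In the same way, a circulation supported on a spanning tree is zero.

**Lemma 1.** *Let $(\mu,u,T)$ be balanced, and put $\Theta=|T|$. Then $u\wedge T$ is a circulation. On a bar, let $\kappa=\mu\rho_e$ and $J=|u\wedge T|=(|u|^2|T|^2-\langle u,T\rangle^2)^{1/2}$.*

*(a) If $J=0$, then $\Theta$ has finitely many zeros on the bar, $u=zn$ for a fixed unit vector $n$, and $\Theta=\frac\kappa2(R^2-z^2)$ with $R>0$. Moreover $z'=\pm1$, and $z'$ changes sign exactly at the interior zeros of $\Theta$.*

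*(b) If $J>0$, then $u$ lies in a plane through the origin and has nonzero curvature, and $\Theta$ has the form (E).*

*In both cases, $\Theta+\frac\kappa2|u|^2$ is constant on the bar, and $\Theta''\ge-\kappa$ in the sense of distributions.*

*Proof.* By (4), $(u\wedge T)'=u'\wedge T+u\wedge T'=0$ almost everywhere. The vertex condition for $u\wedge T$ follows from that for $T$, because $u$ is continuous.

Fix a bar. The function $\Theta$ is Lipschitz. Where $T\neq0$, we have $u'=T/|T|$ and $\Theta'=-\kappa\langle u,u'\rangle$. At almost every point of $\{T=0\}$, we have $\Theta'=0$ and $T'=0$, and hence $u=0$. Therefore

$$\Theta+\tfrac\kappa2|u|^2=C\tag{12}$$

for a constant $C$, which is positive because $T\not\equiv0$. At a zero of $T$, (12) gives $|T'|=\sqrt{2\kappa C}>0$. The zeros are thus isolated and finite in number.

Suppose that $J=0$. Between zeros, $T'$ is parallel to $T$, so $u'=T/|T|$ is constant. At a zero $\xi_0$ we have $T(\xi)=(\xi-\xi_0)T'(\xi_0)+o(|\xi-\xi_0|)$, so this direction reverses. Hence $T$ and $u=-T'/\kappa$ stay on one line through the origin. Now (12) gives (a), with $R^2=2C/\kappa$. Between zeros $\Theta''=-\kappa$, and at an interior zero $\Theta'$ jumps upward.

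Suppose that $J>0$. Then $T$ has no zero, and the plane spanned by $u$ and $T$ is fixed by $u\wedge T$. Differentiating gives

$$|u''|=\frac{\kappa J}{\Theta^2}>0,\qquad\Theta''=-\kappa+\frac{\kappa^2J^2}{\Theta^3}.$$

Let a dot denote the derivative with respect to $\tau=\int d\xi/\Theta$. Then $\dot\Theta=-\kappa\langle u,T\rangle$, and (4) and (12) give

$$\dot\Theta^2=\Pi(\Theta),\qquad\ddot\Theta=\tfrac12\Pi'(\Theta),\qquad\Pi(x)=2\kappa x^2(C-x)-\kappa^2J^2.$$

The cubic $\Pi$ is positive near $-\infty$, negative at $0$ and near $+\infty$, and nonnegative at the values of $\Theta$. Thus

$$\Pi(x)=2\kappa(a-x)(x-b)(x+c),\qquad a\ge\Theta\ge b>0,\quad c>0.$$

It has no linear term, so $c=ab/(a+b)$. The identity $(\operatorname{sn}')^2=(1-\operatorname{sn}^2)(1-k^2\operatorname{sn}^2)$ shows that $a-(a-b)\operatorname{sn}^2(\omega(\tau-\tau_0),k)$ solves the same two equations. A suitable $\tau_0$ matches the initial value and derivative of $\Theta$. Uniqueness for the second-order equation gives (E). ∎

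**Step 1: a maximizing map exists.** Take short maps $u_j$ with mean zero and $\operatorname{Var}(u_j)\to S$. Since $|u_j|\le\Delta$, the kernels $\langle u_j(x),u_j(y)\rangle$ are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a continuous positive semidefinite kernel. This is the Gram kernel of a map $u$ into a separable Hilbert space.

Shortness, mean zero and the variance are all expressed through the kernel. So $u$ is short, has mean zero and has variance $S$. Replacing $u$ by its affine interpolant on each link preserves these properties.

**Step 2: an optimal design exists.** We use the discrete networks of Section VI. Semidefinite duality, as in [7], [9], gives

$$\begin{aligned}S_q&:=\max\{\operatorname{Var}_q(v):|\nabla v|\le h\text{ on each piece}\}\\&\phantom{:}=\min\Big\{\sum h^2W:\ W\ge0,\ \sum W(\nabla f)^2\ge\operatorname{Var}_q(f)\text{ for all }f\Big\}.\end{aligned}\tag{13}$$

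Here $v$ is vector valued. Both programs are strictly feasible on functions modulo constants, so the values agree and are attained. In particular, $\mu_q^*=D/S_q$.

Let $v$ and $W$ be solutions, with $v$ of $m_q$-mean zero. The affine interpolant of $v$ is short and has variance $S_q-\frac16\sum\rho h|\nabla v|^2$. Hence

$$S_q\le S+\frac1{6q^2}\sum_e\rho_e\ell_e^3.\tag{14}$$

The chain $S_q=\operatorname{Var}_q(v)\le\sum W|\nabla v|^2\le\sum h^2W=S_q$ consists of equalities. The second equality gives $|W\nabla v|=hW=:\Theta_q$ on each piece. The first shows that each coordinate of $v$ lies in the kernel of the nonnegative form $\sum W(\nabla f)^2-\operatorname{Var}_q(f)$.

So at a node inside a bar, $W\nabla v$ jumps by $-\rho hv$, which has norm at most $\rho h\Delta$. On each bar it follows that

$$|\Theta_q(\xi)-\Theta_q(\xi')|\le\rho_e\Delta\,(|\xi-\xi'|+h).$$

The integrals $\int\Theta_q\,d\xi=S_q$ are bounded by (14). By the Arzelà–Ascoli theorem, every subsequence of $(\Theta_q)$ has a further subsequence converging uniformly to a design $\Theta_\infty$, and $\int\Theta_\infty\,d\xi\le S$.

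For Lipschitz $f$, the Cauchy–Schwarz inequality gives

$$\int\Theta_qf'^2d\xi\ge\sum W(\nabla f)^2\ge\operatorname{Var}_q(f)\longrightarrow\operatorname{Var}(f).$$

Thus $\mu(\Theta_\infty)\ge1$. By (3), $\int\Theta_\infty\,d\xi=S$, the design $(D/S)\Theta_\infty$ is optimal, and $\mu^*=D/S$.

**Step 3: balance.** Fix a maximizing map $u$ that has mean zero and is affine on links. Let $\Theta$ be any optimal design. Equality holds in (3), so $|u'|=1$ almost everywhere on $\{\Theta>0\}$. Also, each coordinate of $u$ lies in the kernel of the nonnegative form $\int\Theta f'^2-\mu^*\operatorname{Var}(f)$. With $T=\Theta u'$, this says that

$$\int T\varphi'\,d\xi=\mu^*\int u\varphi\,dm\qquad\text{for all Lipschitz }\varphi.\tag{15}$$

Hence $T$ has an edgewise $C^1$ representative that satisfies (4), and $\Theta=|T|$. It cannot vanish on a whole bar, since a test function supported in that bar would give rate zero. So $(\mu^*,u,T)$ is balanced. By Lemma 1, the image of each edge spans at most two dimensions. This proves (i).

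**Step 4: the three forms.** Let $Z$ be the finite set of zeros of $\Theta$ in the interiors of bars. We claim that $\Gamma\setminus Z$ is connected.

Otherwise, let $U$ be one of its components. Both $U$ and its complement contain parts of bars, so the indicator of $U$ has positive variance. Since $\Theta$ is Lipschitz, $\int1/\Theta$ diverges on each side of each point of $Z$. By (11), the indicator can be made Lipschitz, with values in $[0,1]$ and arbitrarily small energy, by changing it on arbitrarily short intervals. This contradicts $\mu^*>0$.

Consequently $Z$ has at most one point on each bar, none on a bridge, and at most $\beta$ points in total. Lemma 1 leaves three cases on a bar:

- $u$ is affine, and $\Theta$ has the form (P).
- $u$ reverses direction once, and $\Theta$ has the form (F).
- $u$ is curved, and $\Theta$ has the form (E).

The circulation $u\wedge T$ vanishes on bridges, which excludes the third case there. This proves (ii) and (iii).

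**Step 5: uniqueness.** The same map $u$ serves all optimal designs, and it determines the form on each bar. For two optimal designs with difference $\delta$, (4) shows that $T_1-T_2=\delta u'$ is a circulation.

This circulation vanishes on bridges. It vanishes on a folded bar, because $T_1$ and $T_2$ are both zero at the corner of $u$. It vanishes on an elliptic bar, because $u'$ takes nonparallel values there. In these cases $\delta=|T_1|-|T_2|=0$. On a parabolic bar $u'$ is a constant unit vector, so $\delta$ is constant. On a link $\delta$ is constant by definition.

The function $\mu(\cdot)$ is concave, so the optimal set is convex. Let $\delta$ belong to the linear span of its differences. Then $\delta$ is edgewise constant, $\delta u'$ is a circulation, and $|u'|=1$ wherever $\delta\neq0$. If $\delta$ vanishes on the $\beta$ edges outside a spanning tree, then $\delta u'=0$, and hence $\delta=0$. The span therefore has dimension at most $\beta$. ∎

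## Appendix B. Proof of Theorem 2

Let $(\mu,u,T)$ be balanced, let $\Theta=|T|$, and put $\mathcal B(f)=\int\Theta f'^2d\xi-\mu\int f^2dm$. Integration by parts gives Picone's identity

$$\int_e(\Theta f'^2-\mu\rho f^2)\,d\xi=\big[p_ef^2\big]_0^{\ell_e}+\int_e\Theta r_e^2\big((f/r_e)'\big)^2d\xi.$$

Together with (11), it yields

$$x^TKx=\inf\{\mathcal B(f):\ f\text{ Lipschitz},\ f|_{\mathcal V}=x\}.\tag{16}$$

The approximate minimizers supplied by (11) depend linearly on $x$. Since $\mathcal B(1)<0$, the matrix $K$ has at least one negative eigenvalue.

Suppose that it has exactly one, with eigenvector $y$. Then $\mathcal B(f)\ge0$ whenever $y^Tf|_{\mathcal V}=0$. In particular $y^T\mathbf1\ne0$. So for each $f$ there is a constant $c$ with $\mathcal B(f-c)\ge0$, and

$$\int\Theta f'^2d\xi\ge\mu\int(f-c)^2dm\ge\mu\operatorname{Var}(f).$$

Thus $\mu(\Theta)\ge\mu$. Integrating (4) by parts gives (15) with $\mu$ in place of $\mu^*$. Taking $\varphi=1$ shows that $u$ has mean zero. Taking the coordinates of $u$ as test functions gives

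$$D=\int\langle T,u'\rangle\,d\xi=\mu\operatorname{Var}(u)\le\mu S.$$

Hence $\mu(\Theta)\ge\mu\ge D/S$. By (3), $\Theta$ is optimal and $\mu=\mu^*$.

Conversely, let $\Theta$ be optimal, and take the configuration from Theorem 1(i). If $K$ had two negative eigenvalues, the approximate minimizers in (16) would give a two-dimensional space on which $\mathcal B$ is negative definite. This space would contain a nonzero function of mean zero, contradicting $\mu(\Theta)=\mu^*$. ∎

We record one consequence. If $f$ is a coordinate of $u$ in any balanced configuration, then (15) gives $\mathcal B(f+\varphi)=\mathcal B(\varphi)$ for all $\varphi$. By (16),

$$K\,f|_{\mathcal V}=0.\tag{17}$$

## Appendix C. Proof of Theorem 3

We may take test functions to be affine on the links. Suppose that $g=x_\alpha+y_\alpha\xi$ on tail $\alpha$. For any profiles with the given budgets, the energy of $g$ is the quadratic form of $A$ at $(x,y)$, and $\int g^2dm$ is that of $B$. The kernel of $A$ corresponds to the constants. So $\bar\mu$ is the minimum of the quotient (2) over these functions, and no choice of profiles has a larger rate.

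The function equal to $\xi$ on tail $\alpha$ and zero elsewhere has variance at least $\rho_\alpha/12$. Hence $D_\alpha\ge\bar\mu\rho_\alpha/12$. The profile (6) therefore has the following properties:

- Its integral is $D_\alpha$, and it vanishes at $\xi=1$.
- It satisfies $\Theta_\alpha\ge\bar\mu\rho_\alpha\xi(1-\xi)/2$.
- It satisfies $-\Theta_\alpha'=\bar\mu\rho_\alpha\xi+\text{const}$.

Given a test function $f$, write $f=g+h$. On each tail, $g$ is affine and has the same value at $0$ and the same mean as $f$. On the links, $h=0$. On each tail $h(0)=0$ and $\int_0^1h=0$, so

$$\int_0^1\Theta_\alpha g'h'=-y_\alpha\int_0^1\Theta_\alpha'h=\bar\mu\rho_\alpha y_\alpha\int_0^1\xi h=\bar\mu\rho_\alpha\int_0^1gh.$$

The cross terms therefore cancel, and

$$\int\Theta f'^2-\bar\mu\operatorname{Var}(f)=\Big[\int\Theta g'^2-\bar\mu\operatorname{Var}(g)\Big]+\sum_\alpha\int_0^1\big(\Theta_\alpha h'^2-\bar\mu\rho_\alpha h^2\big).$$

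The bracket is nonnegative by the definition of $\bar\mu$. Each summand is nonnegative by the classical inequality

$$\int_0^1h^2=\iint_{s<t}(h(t)-h(s))^2\le\iint_{s<t}(t-s)\int_s^th'^2=\int_0^1\frac{\xi(1-\xi)}2h'^2.$$

Thus (6) attains $\bar\mu$.

Now let $\rho_\alpha=1$ and $D_\alpha=\hat\Theta$. Diagonalizing $L_w$ splits the pencil into $2\times2$ blocks, with equations

$$(\lambda_j-\mu)(\hat\Theta-\mu/3)=\mu^2/4.$$

For $\lambda_1=0$ the roots are $0$ and $12\hat\Theta$. For $\lambda_j>0$ the smaller root lies in $(0,3\hat\Theta)$. It is nondecreasing in $\lambda_j$, because it is the minimum of a Rayleigh quotient. This gives (7) and $r>0$.

The corresponding function is $g=\eta_\alpha(r+\xi)$, where $L_w\eta=\lambda\eta$. If a common profile $\Theta$ attains $\bar\mu$, then $g$ minimizes (2) for that profile. Varying $g$ on a tail with $\eta_\alpha\ne0$ gives

$$\int_0^1\Theta\varphi'=\bar\mu\int_0^1(r+\xi)\varphi\qquad\text{whenever }\varphi(0)=0.$$

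Hence $\Theta(\xi)=\bar\mu\int_\xi^1(r+s)\,ds$, which is (8). Its slope at $0$ is $-\bar\mu r\ne0$, so it differs from (1). ∎

## Appendix D. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $F=\int\operatorname{dist}(o,y)^2dm(y)$, and let $\Theta_0(x)$ be the integral in (9). Fubini's theorem gives $\int\Theta_0\,d\xi=F$. Integrating

$$(f(y)-f(o))^2\le\operatorname{dist}(o,y)\int_{[o,y]}f'^2d\xi$$

against $m$ gives $\operatorname{Var}(f)\le\int\Theta_0f'^2d\xi$. Thus $\mu(\Theta_0)\ge1$, and $S\le F$ by (3).

Let $M_i$ be the integral of $\operatorname{dist}(o,\cdot)$ against $m$ over the $i$-th branch at $o$. Moving $o$ into this branch cannot decrease $F$, so $M_i\le\sum_{j\ne i}M_j$. The numbers $M_i$ are therefore the side lengths of a closed, possibly degenerate, planar polygon. That is, there are unit vectors $n_i$ with $\sum M_in_i=0$.

The map equal to $\operatorname{dist}(o,y)n_i$ on branch $i$ is short, has mean zero and has variance $F$. Hence $S=F$, and (9) is optimal. Uniqueness follows from Theorem 1(iv). ∎

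*Proof of Proposition 2.* We construct a balanced configuration with $\mu=1$ and apply Theorem 2. Multiplying $\mu$ and $T$ by a constant then adjusts the budget.

**One core edge.** We need a planar solution of the edge equations in (4), of length $\ell$ and with mirror symmetry. Its ends must lie at a common distance $r$ from the origin and subtend the angle $\theta$. The radial component $\sigma$ of $T$ at its terminal end must satisfy

$$d\sigma=r+\tfrac12.\tag{18}$$

In case (a), take a chord with constant $T$. Then $\ell=2r\sin\frac\theta2$ and $\sigma=|T|\sin\frac\theta2$, so (18) gives the stated value on the links.

In case (b), use (10). The conserved quantities $J=\varepsilon$ and (12) keep $|u|$ and $|T|$ bounded and away from zero. So the solution is global, and the polar angle of $u$ increases at the rate $J/(|T||u|^2)$, which is bounded below by a positive constant. Hence $s_\varepsilon$ and $t_\varepsilon$ are well defined and continuous in $\varepsilon$. By uniqueness for (10), the arc on $[-s_\varepsilon,s_\varepsilon]$ is symmetric about the first axis.

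For $\varepsilon=1$ the solution is a circle, so $t_1=0$. As $\varepsilon\to0$, we have

$$T_\varepsilon=(0,1)+O(\varepsilon^2),\qquad u_\varepsilon=(\varepsilon,\xi)+O(\varepsilon^3)\qquad\text{for }|\xi|=O(\varepsilon).$$

Thus $s_\varepsilon\to0$, $r_\varepsilon\to0$ and $\sigma_\varepsilon\to\sin\frac\theta2$, so $t_\varepsilon/s_\varepsilon\to\infty$. By continuity, $\ell t_\varepsilon=2s_\varepsilon$ for some $\varepsilon\in(0,1)$.

For this value $t=t_\varepsilon$ is positive, so $d\sigma_\varepsilon=r_\varepsilon t+t^2/2$. The rescaled pair $t^{-1}u_\varepsilon(t\xi-s_\varepsilon)$, $t^{-2}T_\varepsilon(t\xi-s_\varepsilon)$ solves the edge equations on $[0,\ell]$ and satisfies (18). The profile is nonconstant because $|T_\varepsilon|''(0)=\varepsilon^2-1<0$.

**Assembly.** Project the coordinate vectors onto the adjacency eigenspace of $d\cos\theta$. By vertex-transitivity the projections have equal length, and we normalize them to unit vectors $n_\alpha$. Then

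$$\sum_{\alpha'\sim\alpha}n_{\alpha'}=d\cos\theta\,n_\alpha.$$

By edge-transitivity, $\langle n_\alpha,n_{\alpha'}\rangle=\cos\theta$ on every edge.

Place a copy of the planar solution between $rn_\alpha$ and $rn_{\alpha'}$ for each core edge. On tail $\alpha$, set

$$u=(r+\xi)n_\alpha,\qquad T=n_\alpha\int_\xi^1(r+s)\,ds.$$

By mirror symmetry, the outgoing value of $T$ at $\alpha$ along the edge to $\alpha'$ is $-\sigma n_\alpha+\sigma'(n_{\alpha'}-\cos\theta\,n_\alpha)$, with the same $\sigma'$ at all edge ends. These values sum to $-d\sigma n_\alpha$. By (18), this cancels the contribution $(r+\frac12)n_\alpha$ of the tail. The configuration is therefore balanced.

**The test.** On a tail take $r_e=r+\xi$. Since $\Theta$ vanishes at the tip, $\gamma_e=0$ and $p_e(1)=0$, so the rows of $K$ at the tips are zero. On a core bar, take for $r_e$ the component of $u$ along the axis of symmetry, which is positive because $\theta<\pi$.

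Every core edge then contributes the same $2\times2$ block, with equal diagonal entries and a negative off-diagonal entry $-\gamma$. On the core vertices, $K=cI-\gamma A_{\rm core}$ for some $c$, where $A_{\rm core}$ is the adjacency matrix. By (17), $c=\gamma d\cos\theta$. The only adjacency eigenvalue above $d\cos\theta$ is the simple eigenvalue $d$. Hence $K$ has exactly one negative eigenvalue, and the design is optimal.

In case (a), the identity $D=\mu^*\operatorname{Var}(u)$ of Appendix B and $\operatorname{Var}(u)=N(r^2+r+\frac13)$ give the rate. In case (b), every edge is a bridge or an elliptic bar, so Theorem 1(iv) gives uniqueness. ∎

## Appendix E. Proof of Theorem 4

We have $\mu_q^*=D/S_q$ and $\mu^*=D/S$, and (14) bounds $S_q$ from above. For the lower bound, restrict the maximizing map $u$ of Appendix A to the nodes.

On a bar put $g=|u|^2$. By Lemma 1, $2-g''$ is a nonnegative measure on the open bar. Its mass is at most $2\ell_e+4\Delta$, because $|g'|\le2\Delta$. On a piece of length $h$,

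$$\int_0^hg-\frac h2\big(g(0)+g(h)\big)=-\int_{(0,h)}\frac{\xi(h-\xi)}2\,g''\le\frac{h^2}8\int_{(0,h)}(2-g'').$$

Summing over the pieces gives

$$\int|u|^2dm_q\ge S-\frac1{4q^2}\sum_e\rho_e\ell_e^2(\ell_e+2\Delta).$$

The measure $m_q$ arises by moving each point to the nearer end of its piece. Since $u$ is short and has $m$-mean zero, $|\int u\,dm_q|\le\sum_e\rho_e\ell_e^2/(4q)$. By the Cauchy–Schwarz inequality,

$$\frac1{m(\Gamma)}\Big|\int u\,dm_q\Big|^2\le\frac1{16q^2}\sum_e\rho_e\ell_e^3.$$

Subtracting, and using $\ell_e\le2\Delta$, we obtain

$$S_q\ge\operatorname{Var}_q(u)\ge S-\frac{9\Delta}{8q^2}\sum_e\rho_e\ell_e^2.$$

Together with (14), this proves the estimate.

Consider the star with $p\ge2$ branches of length and density one. Here $S_q$ is the second moment of $m_q$ about the center, attained by straight branches whose directions sum to zero. Thus $S_q=p(\frac13+\frac1{6q^2})$ while $S=p/3$, so the order is sharp.

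Finally, optimal discrete weights are $D/S_q$ times minimizers in (13). By Step 2 of Appendix A, every subsequence of the associated step functions has a further subsequence that converges uniformly to an optimal design. This proves the last assertion. ∎
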